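\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,times,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Dir}{Dir}
\DeclareMathOperator{\Be}{Beta}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Root Sampling in Bayes-Adaptive POMDPs\\ with an Optimal Number of Particles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayes-Adaptive POMDPs let an agent learn its dynamics while acting, at the
price of a belief over an ever larger set of count vectors. Katt, Oliehoek and
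Amato proved that root sampling of the model reproduces, in the limit, the
rollout distribution of the belief it is given. In practice that belief is a
small set of particles, and their theorem does not control its error. In this
paper, we prove a root sampling theorem for finitely many simulations and
particles. With $d$ unknown parameters, a deterministic online pruning rule
keeps $O((T\log(T/\eps))^{d/2})$ particles, for $\eps\ge\exp(-T^{1/3})$. Its
rollout distributions are within $\eps$ of the exact ones in total variation
for every policy, at every depth, and after every possible history of at most
$T$ steps. We prove a lower bound for all reweighted subsets of the exact
belief. It matches up to a constant for polynomially small $\eps$, and up to
logarithms for larger $\eps$. Finally, we show that the customary rejection
sampling filter needs $\Theta(T^{d/2+1}/\eps^2)$ particles in the worst case
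to reach expected error $\eps$.
\end{abstract}

\section{Introduction}
Partially Observable Markov Decision Processes (POMDPs) describe agents that
act without seeing the state of their environment. Often the dynamics are not
known either. The Bayes-Adaptive POMDP (BA-POMDP) of Ross et al.~\cite{ross}
treats both kinds of uncertainty at once, by adding Dirichlet counts for the
unknown probabilities to the hidden state. Learning then becomes planning, but
in a model whose beliefs keep growing as the agent gathers experience.

Katt, Oliehoek and Amato~\cite{katt} made this planning problem practical with
BA-POMCP, which builds on the tree search methods POMCP~\cite{silver} and
BAMCP~\cite{guez}. Their main theorem justifies \emph{root sampling of the
model}: drawing one model per simulation instead of updating counts. For a
fixed policy, the empirical frequency of each simulated history converges in
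probability to its probability in the BA-POMDP. As they note in later
work~\cite{katt19}, the resulting guarantee is relative to the belief that is
sampled at the root. That belief comes from a particle filter that has been
running since the first step.

Existing filter analyses do not close this gap. Ross et al.~\cite{ross} keep
beliefs small by sampling or by greedily retaining a subset of the support,
but we know of no bound on the size these rules need over a whole run. The
particle guarantees of Lim et al.~\cite{lim} depend on a likelihood ratio of
whole trajectories, which can be exponential in the horizon. Those of Tan and
Xu~\cite{tan} assume a Doeblin condition, which fails here because counts
never decrease. In statistics, filters that carry sufficient statistics are
known to degenerate over time~\cite{chopin,kantas}.

Here we determine how many particles root sampling needs. We give a
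\emph{pruning} rule whose error decreases faster than any power of the number
of particles. Its guarantee holds after every history, however unlikely, with
no mixing or identifiability assumption. We then prove that its size is
optimal among reweighted subsets of the exact belief. Lastly, we find the
worst-case rate of the unmodified algorithm of~\cite{katt}, which is worse in
both the horizon and the accuracy.

\section{Background}
We recall POMDPs in Section~\ref{ssec:pomdp}, and BA-POMDPs and root sampling
in Section~\ref{ssec:ba}.

\subsection{POMDPs}\label{ssec:pomdp}
A POMDP has finite sets $S$, $A$ and $Z$ of states, actions and observations,
dynamics $D(s',z|s,a)$, rewards $R(s,a)\in[0,1]$ and a discount
$\gamma\in[0,1)$. A policy $\pi$ maps each action-observation history $h$ to a
distribution over actions. For a belief $b$, we write $\Pr(z|b,a)$ for the
probability of observing $z$ after $a$, and $b^{az}$ for the posterior.

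A \emph{particle belief} is a weighted finite set of states. The
\emph{rejection sampling filter} starts from $N$ independent draws from the
initial belief. Given its current empirical belief $\hat b$, it simulates
transitions until $N$ of them produce the real observation. The new particles
are therefore independent draws from $\hat b^{az}$. If $\Pr(z|\hat b,a)=0$
the procedure stalls, and by convention it keeps the old particles.

\subsection{BA-POMDPs}\label{ssec:ba}
Let $\theta$ be a list of unknown probability vectors, called \emph{rows}. A
row with $m\ge2$ entries has $m-1$ free parameters, and $d\ge1$ denotes the
total number of free parameters. We write $\theta^n=\prod_i\theta_i^{n_i}$ and
consider dynamics
\begin{equation}\label{eq:D}
D_\theta(s',z|s,a)=\sum_u w(s',z,u|s,a)\,\theta^u .
\end{equation}
Here $w\ge0$ is known, and $u$ ranges over the $0$--$1$ vectors with at most
one $1$ per row. This includes the model of~\cite{katt}, with one row per pair
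$\langle s,a\rangle$. It also includes separate transition and observation
rows, and dynamics that are partly known.

Let $\Dir(\theta|\chi)$ be the product of the Dirichlet densities of the rows,
with counts $\chi$. The prior has positive counts $\alpha$. The BA-POMDP moves
from the augmented state $\langle s,\chi\rangle$ to $\langle s',\chi+u\rangle$
and emits $z$ with probability $w(s',z,u|s,a)\E[\theta^u|\chi]$. Its initial
belief $b_0$ has $\chi=\alpha$, and $b_t$ is the exact belief after $t$ real
steps. A history is \emph{possible} if its observations have positive
probability given its actions.

Root sampling draws $\langle s,\chi\rangle\sim b$ and
$\theta\sim\Dir(\chi)$, and then simulates $D_\theta$. The pair $(s,\theta)$
has density
\[
\rho_b(s,\theta)=\sum_\chi b(s,\chi)\Dir(\theta|\chi).
\]
Conjugacy says that
$\theta^u\Dir(\theta|\chi)=\E[\theta^u|\chi]\Dir(\theta|\chi+u)$. Summing this
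identity over the transitions gives
\begin{equation}\label{eq:update}
\Pr(z|b,a)\,\rho_{b^{az}}(s',\theta)=\sum_s\rho_b(s,\theta)D_\theta(s',z|s,a).
\end{equation}
Applying it at each step of a full history
$H_k=(s_0,a_0,s_1,z_1,\dots,s_k,z_k)$ shows that the BA-POMDP probability of
$H_k$, with the counts summed out, is
\begin{equation}\label{eq:root}
P_b^\pi(H_k)=\int\rho_b(s_0,\theta)\prod_{i=0}^{k-1}
\pi(a_i|h_i)D_\theta(s_{i+1},z_{i+1}|s_i,a_i)\,d\theta .
\end{equation}
This is the identity behind Theorem~3 of~\cite{katt}. Our full histories start
at the root of the search; the hidden real past is summed out.

\section{BA-POMDP Beliefs via Pruning}\label{sec:prune}
Discarding particles of small weight is unsafe, because later observations can
make them the most important ones. We therefore prune in a way that is
accurate for all future evidence at once.

\paragraph{Beliefs as polynomials}
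A \emph{term of order $t$} is a function $c\,\theta^n$, where $c>0$ and $n$ is
a nonnegative integer vector that sums to at most $t$ in each row. Write
$\E_\alpha$ for expectation under the prior. A belief $b$ over the states
reachable in $t$ steps satisfies
\[
\rho_b(s,\theta)=f_s(\theta)\Dir(\theta|\alpha),\qquad
f_s(\theta)=\sum_n\frac{b(s,\alpha+n)}{\E_\alpha[\theta^n]}\,\theta^n .
\]
So each particle is a term of order $t$, and rescaling the term rescales the
weight of the particle. By~\eqref{eq:D} and~\eqref{eq:update}, future evidence
acts by multiplying by further terms and adding.

\paragraph{Pruning}
Fix a run length $T$ and an accuracy $\eps$. Given a sum of terms
$f=\sum_if_i$, the routine \textsc{Prune} returns multipliers $y_i\ge0$, few
of them nonzero, such that $\tilde f=\sum_iy_if_i$ satisfies
\begin{equation}\label{eq:prune}
\E_\alpha\big[\,|\tilde f-f|\,g\,\big]\le\frac{\eps}{2T}\,\E_\alpha[fg]
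\qquad\text{for every term $g$ of order $T$.}
\end{equation}
It divides the parameter space into cells. In each cell it ignores terms that
are dominated by another term, and groups the others by the gradient of their
logarithm. It then chooses the multipliers to preserve a few Taylor
coefficients of each group. One cell may contain many groups, but a convexity
argument shows that the \emph{average} number per cell is bounded.
Lemma~\ref{lem:prune} gives the full construction, and
Algorithm~\ref{alg:update} gives the resulting filter, started at
$\hat b_0=b_0$. The tree search itself is unchanged.

\begin{algorithm}[t]
\caption{\textsc{Pruned-Update}$(\hat b,a,z)$}\label{alg:update}
\begin{algorithmic}[1]
\State $b'\gets\hat b^{az}$ \Comment{expand the particles and merge duplicates}
\For{$s\in S$}
\State $y\gets\textsc{Prune}(\text{terms of $b'$ with state $s$})$
\State multiply the weights of these particles by $y$
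\EndFor
\State delete particles of weight zero, normalize, and \textbf{return} $b'$
\end{algorithmic}
\end{algorithm}

\paragraph{Origins of the construction}
Reducing a measure by Carath\'eodory's theorem while preserving local moments
is the recombination method of Litterer and Lyons~\cite{litterer}. Ma, Wu and
Yang~\cite{ma} use local moment matching to find the number of components
needed to approximate a given one-dimensional Gaussian mixture. Theirs is the
closest static analogue of our bounds. The new requirement
in~\eqref{eq:prune} is accuracy relative to $\E_\alpha[fg]$, which can be
exponentially small. Our count of the groups adapts the classical argument for
approximating convex bodies by polytopes~\cite{dudley,bronshtein}. Expanding
an exponential after removing its linear part is familiar from butterfly
algorithms~\cite{candes}.

\section{Theoretical Analysis}\label{sec:theory}
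We now compare simulations from the pruned belief with the exact BA-POMDP. We
first define the error of a belief, and then the distribution that a search
actually produces.

\begin{defn}
The \emph{rollout distance} between two beliefs is
\[
\Delta(b,b')=\sup_{\pi,\,k}\ \frac12\sum_{H_k}
\big|P_b^\pi(H_k)-P_{b'}^\pi(H_k)\big| .
\]
\end{defn}
By~\eqref{eq:root}, $\Delta(b,b')\le\TV(\rho_b,\rho_{b'})$, where $\TV$ is
total variation distance.

\begin{defn}
Run $K$ root-sampled simulations of depth $k$ from $\hat b_t$. The policy
$\pi_i$ of simulation $i$ may depend on all earlier simulations, as it does in
tree search. The \emph{empirical rollout distribution} $\tilde P_K(H_k)$ is
the fraction of simulations that produce $H_k$. Its \emph{target} is
$\bar P_K(H_k)=\frac1K\sum_iP_{b_t}^{\pi_i}(H_k)$, which uses the exact
belief.
\end{defn}

Our main result bounds both errors.

\begin{thm}\label{thm:main}
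Let $T\ge2$, $0<\eps\le1/3$ and $L=\log(T/\eps)$. After every possible history
of length $t\le T$, the belief $\hat b_t$ of Algorithm~\ref{alg:update} is
well defined and is supported on at most
\begin{equation}\label{eq:size}
C\,|S|\,\big(\sqrt{TL}+L^2\big)^d
\end{equation}
states from the support of $b_t$, where $C$ depends only on $d$ and $\alpha$.
It satisfies $\Delta(\hat b_t,b_t)\le\eps$, and for all $K$ and $k$,
\begin{equation}\label{eq:emp}
\E\max_{H_k}\big|\tilde P_K(H_k)-\bar P_K(H_k)\big|
\le K^{-1/2}+\Delta(\hat b_t,b_t).
\end{equation}
For a fixed model, each update takes a number of real operations (arithmetic,
comparisons, $\exp$ and $\log$) that is polynomial in~\eqref{eq:size}.
\end{thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For $\eps\ge\exp(-T^{1/3})$, the size~\eqref{eq:size} is
$O(|S|(TL)^{d/2})$. Theorem~3 of~\cite{katt} is the case of~\eqref{eq:emp}
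with $t=0$, one augmented state at the root, one fixed policy and
$K\to\infty$. The $K^{-1/2}$ term is a routine martingale bound; the substance
of Theorem~\ref{thm:main} is the bound on $\Delta$. It also makes the value
guarantee of~\cite{katt} hold with respect to the true posterior. Let $V^*$
and $Q^*$ be the optimal discounted value functions of the BA-POMDP.

\begin{cor}\label{cor:value}
In Theorem~\ref{thm:main},
$|Q^*(\hat b_t,a)-Q^*(b_t,a)|\le\eps/(1-\gamma)$ for every action $a$. Now
take $T=\lceil\log(1/\eps)/(1-\gamma)\rceil$, and suppose that for $t<T$ the
planner's action satisfies
$\E[V^*(\hat b_t)-Q^*(\hat b_t,a_t)]\le\eta$. Then the expected return of the
agent is at least
\[
V^*(b_0)-\frac{\eta}{1-\gamma}-\frac{3\eps}{(1-\gamma)^2}.
\]
For a fixed model and discount, this uses $O(\log^{2d}(1/\eps))$ particles.
\end{cor}
\begin{proof}
Under any policy, the expected rewards at each depth from $\hat b_t$ and from
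$b_t$ differ by at most $\eps$. Summing and maximizing over policies that
start with $a$ gives the first claim. Hence
$\E[V^*(b_t)-Q^*(b_t,a_t)]\le\eta+2\eps/(1-\gamma)$ for $t<T$. Telescoping the
Bellman equation bounds the loss by the discounted sum of these gaps plus
$\gamma^T/(1-\gamma)$, and $\gamma^T\le\eps$. The size follows
from~\eqref{eq:size}.
\end{proof}
The search error $\eta$ is a separate matter. Its limit is addressed
in~\cite{silver,katt}, and Kong and Indelman~\cite{kong} give a finite-time
analysis of tree search in POMDPs. We use none of these results.

\section{Optimality and Comparison}\label{sec:lower}
\paragraph{Setup}
Both of our lower bounds use one small domain, the \emph{Coin problem}. It has
states $\{\mathit{idle},0,1\}$, starts in \emph{idle}, and has $d$ coins whose
biases $\theta_1,\dots,\theta_d$ have independent uniform priors. From
\emph{idle}, action $\mathit{toss}_j$ leads to state $1$ with probability
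$\theta_j$ and to state $0$ otherwise. From $0$ or $1$, actions \emph{erase}
and \emph{read} lead back to \emph{idle}, and \emph{read} emits the state that
was left. All other state-action pairs leave the state unchanged, and all
other observations are null. In this section, $c>0$ and $T_0$ depend only on
$d$.

\paragraph{Arbitrary particle beliefs}
The first bound covers every method that keeps a reweighted subset of the
exact support, even one that chooses the subset offline.

\begin{thm}\label{thm:lower}
For each $T\ge T_0$ the Coin problem has an action sequence of length $T$,
with deterministic observations, for which the following holds. If $\hat b$ is
supported on $N$ states from the support of $b_T$ and
$\Delta(\hat b,b_T)\le\eps$, then
\[
N\ge c\,T^{d/2}\quad\text{if }\eps\le\tfrac12,\qquad\quad
N\ge c\,\big(T\log(1/\eps)\big)^{d/2}\quad\text{if }e^{-T}\le\eps\le T^{-4d}.
\]
\end{thm}
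\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}
So the dependence of~\eqref{eq:size} on $T$ and $\eps$ is optimal up to a
constant for $\exp(-T^{1/3})\le\eps\le T^{-4d}$. For larger $\eps$ it is
optimal up to a factor $O((\log T)^{d/2})$.

\paragraph{Rejection sampling}
Next we consider the filter used in~\cite{katt}.

\begin{thm}\label{thm:reject}
Let $\hat b_T$ come from the rejection sampling filter with $N$ particles,
where $T\ge1$ and the true model is drawn from the prior. For every BA-POMDP
and every agent, including agents whose actions depend on the particles,
\[
\E\,\Delta(\hat b_T,b_T)\le\sqrt{2|S|(T+1)(8T)^{d/2}/N}.
\]
Conversely, for all $T\ge T_0$ and $N\ge1$ the Coin problem has an action
sequence for which
\[
\E\,\Delta(\hat b_T,b_T)\ge c\min\Big\{1,\sqrt{T^{d/2+1}/N}\Big\}.
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:reject}.
\end{proof}
Inequality~\eqref{eq:emp} holds for any root belief, so this also gives a
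finite-sample root sampling theorem for the unmodified algorithm.
Table~\ref{tab} summarizes the comparison.

\begin{table}[h]
\centering
\caption{Worst-case number of particles for error $\eps$ on the Coin problem,
for fixed $d$ and $\exp(-T^{1/3})\le\eps\le T^{-4d}$.}\label{tab}
\begin{tabular}{lll}
\toprule
Belief & Particles & Guarantee\\
\midrule
Rejection sampling & $\Theta(T^{d/2+1}/\eps^2)$ & in expectation\\
Algorithm~\ref{alg:update} & $\Theta((T\log(1/\eps))^{d/2})$ & every history\\
Best reweighted subset & $\Theta((T\log(1/\eps))^{d/2})$ & every history\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
This paper extends the root sampling theorem from a given root belief to a
belief that is maintained online with limited memory. About $T^{d/2}$ count
vectors are necessary and sufficient, and accuracy costs only logarithmic
factors. Rejection sampling pays a further factor $T/\eps^2$. Our bounds
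describe growth in $T$ and $1/\eps$ for fixed $d$; we have not optimized their
constants or analyzed rounding errors. The lower bound does not cover other
representations, such as grids of models or counts outside the exact support.
Whether the factor $(\log T)^{d/2}$ is needed for constant $\eps$ remains
open.

\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection*{Notation}
\paragraph{Constants.}
Constants $C,C_1,C_2,\dots$ depend only on $d$ and $\alpha$. The value of $C$
may change from line to line.

\paragraph{Stick-breaking coordinates.}
For a row with $m$ entries, put $\theta_i=x_i\prod_{l<i}(1-x_l)$ for $i<m$ and
$\theta_m=\prod_{l<m}(1-x_l)$. Doing this for all rows identifies $\theta$
with $x\in(0,1)^d$. In these standard coordinates:
\begin{itemize}
\item the prior is a product of laws $\Be(\alpha_j',\alpha_j'')$,
$j=1,\dots,d$;
\item a term of order $t$ has the form $c\prod_jx_j^{p_j}(1-x_j)^{q_j}$, with
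nonnegative integers $p_j,q_j$ such that $p_j+q_j\le t$.
\end{itemize}
There are at most $(T+1)^{2d}$ monomials of order $T$.

\subsection*{Proof of Main Theorem}
We first derive the theorem from Lemma~\ref{lem:prune} below.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
After merging duplicates, each call to \textsc{Prune} receives
$M\le(T+1)^{2d}$ terms. Apply Lemma~\ref{lem:prune} with its parameter $L$
replaced by a sufficiently large constant multiple of $\log(T/\eps)$. This
gives~\eqref{eq:prune}, the size~\eqref{eq:size} and the running time. Pruning
introduces no new states, so by induction the support of $\hat b_t$ lies in
that of $b_t$.

Fix a possible history. Property~\eqref{eq:prune} is invariant under scaling,
so we may omit the normalizations. Let $f_{0,s}=\hat f_{0,s}=b_0(s,\alpha)$
and
\[
f_{t+1,s'}=\sum_sf_{t,s}D_\theta(s',z_{t+1}|s,a_t),\qquad
f'_{t+1,s'}=\sum_s\hat f_{t,s}D_\theta(s',z_{t+1}|s,a_t),
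\]
and let $\hat f_{t+1,s'}$ be the result of pruning $f'_{t+1,s'}$. Put
$\delta=\eps/(2T)$ and $e_t=(1+\delta)^t-1$. We claim that
\begin{equation}\label{eq:ind}
\E_\alpha\big[|\hat f_{t,s}-f_{t,s}|\,g\big]\le e_t\,\E_\alpha[f_{t,s}\,g]
\quad\text{for all $s$ and all terms $g$ of order $T-t$.}
\end{equation}
This is clear for $t=0$. Assume it for $t$, and let $g$ have order $T-t-1$.
By~\eqref{eq:D}, each $D_\theta(s',z_{t+1}|s,a_t)\,g$ is a sum of terms of
order $T-t$. The triangle inequality then gives
\[
\E_\alpha\big[|f'_{t+1,s'}-f_{t+1,s'}|\,g\big]\le e_t\,\E_\alpha[f_{t+1,s'}\,g].
\]
By~\eqref{eq:prune}, pruning adds an error of at most
$\delta\,\E_\alpha[f'_{t+1,s'}g]\le\delta(1+e_t)\E_\alpha[f_{t+1,s'}g]$. Since
$e_t+\delta(1+e_t)=e_{t+1}$, the claim follows.

Take $g=1$ in~\eqref{eq:ind} and write $\|f\|=\sum_s\E_\alpha|f_s|$. As
$e_t\le e^{\eps/2}-1\le\eps$, we get $\|\hat f_t-f_t\|\le\eps\|f_t\|$. The
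history is possible, so $\|f_t\|>0$ and hence $\|\hat f_t\|>0$. Thus
$\hat b_t$ is well defined, and
\[
\Delta(\hat b_t,b_t)\le\TV(\rho_{\hat b_t},\rho_{b_t})
=\frac12\bigg\|\frac{\hat f_t}{\|\hat f_t\|}-\frac{f_t}{\|f_t\|}\bigg\|
\le\frac{\|\hat f_t-f_t\|}{\|f_t\|}\le\eps .
\]

Finally, let $\xi_i$ be the indicator vector of the history produced by
simulation $i$, minus the vector $P_{\hat b_t}^{\pi_i}$. By~\eqref{eq:root},
$\xi_i$ has mean zero given the earlier simulations, and
$\E\|\xi_i\|_2^2\le1$. Orthogonality gives
$\E\|\frac1K\sum_i\xi_i\|_\infty\le\E\|\frac1K\sum_i\xi_i\|_2\le K^{-1/2}$.
Replacing $\hat b_t$ by $b_t$ changes each probability by at most
$\Delta(\hat b_t,b_t)$, which proves~\eqref{eq:emp}.
\end{proof}

It remains to construct \textsc{Prune}.

\begin{lem}\label{lem:prune}
Let $T,L\ge1$, and let $f=f_1+\dots+f_M$ be a sum of terms of order $T$. There
are $y_1,\dots,y_M\ge0$, at most $C(\sqrt{TL}+L^2)^d$ of them nonzero, such
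that
\[
\E_\alpha\Big[\Big|\sum_iy_if_i-f\Big|\,g\Big]\le CMe^{-L}\,\E_\alpha[fg]
\]
for every term $g$ of order $T$. They can be computed with a number of real
operations polynomial in $M$ and $(\sqrt{TL}+L^2)^d$.
\end{lem}

\begin{proof}
We approximate all the $f_i$ by functions $\psi_i$ from a single linear space
of small dimension, and then apply Carath\'eodory's theorem in that space.

\smallskip\noindent\emph{Step 1: regions and relevant terms.}
Let $\alpha_*$ and $\alpha^*$ be the smallest and largest of the numbers
$\alpha_j',\alpha_j''$. Put $B=\lceil\alpha^*\rceil+2T\le CT$ and
$u_*=e^{-L/\alpha_*}/B$. The \emph{scales} are
$\omega=\frac14,\frac18,\dots$, ending with the first one that is at most
$u_*$. Each scale has a left interval $[\omega,2\omega)$ and a right interval
$(1-2\omega,1-\omega]$. A \emph{region} is a product of $d$ such intervals.
For a region with scales $\omega_1,\dots,\omega_d$, put
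\[
\tau_j=T\omega_j+L .
\]
A term is \emph{relevant} to the region if $p_j\le C_1\tau_j$ for each of its
left intervals and $q_j\le C_1\tau_j$ for each of its right intervals. Let
$E_i$ be the set of points that lie in no region to which $f_i$ is relevant.
We claim that, for $C_1$ large enough and every term $g$ of order $T$,
\begin{equation}\label{eq:tail}
\E_\alpha[f_i\,g\,\mathbb I_{E_i}]\le Ce^{-L}\,\E_\alpha[f_i\,g].
\end{equation}

Under the prior reweighted by $f_ig$, the coordinate $x_j$ has a Beta law. Its
first parameter is at least $\alpha_*+p_j$, where $p_j$ is the exponent in
$f_i$, and its second parameter is at most $B$. Beta laws increase
stochastically in the first parameter and decrease in the second. Therefore
\[
\Pr(x_j\le u_*)\le
\frac{\int_0^{u_*}x^{\alpha_*-1}dx}{\int_0^{1/B}x^{\alpha_*-1}(1-x)^{B-1}dx}
\le e\,(Bu_*)^{\alpha_*}=e^{1-L}.
\]
This covers the points to the left of all intervals. Next let $\omega$ be the
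largest scale with $p_j>C_1(T\omega+L)$, if there is one. All left intervals
on which the condition for $p_j$ fails lie in $(0,2\omega)$. Compare $x_j$
with $\Be(p_j,B)$, which is the law of the $p_j$-th smallest of $p_j+B-1$
uniform variables. Since $2\omega\le\frac12$,
\[
\Pr(x_j\le2\omega)\le\Pr\big(\Bin(p_j+B-1,2\omega)\ge p_j\big)
\le\frac{(1+2\omega)^{p_j+B}}{2^{p_j}}
\le\Big(\frac34\Big)^{p_j}e^{2\omega B}.
\]
This is at most $e^{-L}$ for large $C_1$. The right intervals are symmetric,
and a union bound over $j$ proves~\eqref{eq:tail}.

\smallskip\noindent\emph{Step 2: cells and active terms.}
Fix a region. After replacing some $x_j$ by $1-x_j$, assume that all its
intervals are left intervals. Introduce coordinates $v_j\in[0,\sqrt{\tau_j})$
by $x_j=\omega_j(1+v_j/\sqrt{\tau_j})$. For a relevant term,
$\phi_i(v)=\log f_i$ is a constant plus the sum over $j$ of
\[
\phi_{ij}(v_j)=p_j\log x_j+q_j\log(1-x_j).
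\]
For complex $v_j$ within distance $\sqrt{\tau_j}/2$ of $[0,\sqrt{\tau_j}]$, we
have $\operatorname{Re}x_j\ge\omega_j/2$ and $|x_j|\le5/8$. On this set
$\phi_{ij}$ is analytic, and with $C_2=4C_1+8$,
\begin{equation}\label{eq:der}
|\phi_{ij}'|\le\frac{2p_j+3T\omega_j}{\sqrt{\tau_j}}\le C_2\sqrt{\tau_j},\qquad
|\phi_{ij}''|\le\frac{4p_j+8T\omega_j^2}{\tau_j}\le C_2 .
\end{equation}

Split side $j$ into $\lceil4\sqrt{\tau_j/L}\,\rceil$ equal parts. Since
$\tau_j\ge L$, the resulting \emph{cells} have sides between $\sqrt L/5$ and
$\sqrt L/4$. Call a relevant term $i$ \emph{active} in a cell if no relevant
term $i'$ satisfies $\phi_{i'}\ge\phi_i+L$ on the whole cell. An active term
has the \emph{label} $(\bar v,\sigma)$, where $\bar v$ is the center of the
cell and $\sigma$ is a nearest point to $\nabla\phi_i(\bar v)$ in the lattice
$\sqrt L\,\mathbb Z^d$.

\smallskip\noindent\emph{Step 3: counting labels.}
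We show that the region has at most $C\prod_j\sqrt{\tau_j/L}$ distinct labels.
Let $\Phi_i(v)=\phi_i(v)+(C_2+1)|v|^2/2$. By~\eqref{eq:der}, the Hessian of
$\Phi_i$ lies between $I$ and $(2C_2+1)I$. Define the \emph{key} of a label
as $\sigma+(C_2+1)\bar v$. If term $i$ has this label, the key is within
$C\sqrt L$ of $\nabla\Phi_i(v)$ for every $v$ in the cell.

Take labels $(\bar v,\sigma)$ and $(\bar v',\sigma')$ of terms $i$ and $i'$.
Since both terms are active, there are points $v$ and $v'$ in the respective
cells with
\[
\Phi_{i'}(v)-\Phi_i(v)\le L,\qquad\Phi_i(v')-\Phi_{i'}(v')\le L .
\]
Strong convexity gives
\begin{align*}
\Phi_i(v')&\ge\Phi_i(v)+\langle\nabla\Phi_i(v),v'-v\rangle+\tfrac12|v-v'|^2,\\
\Phi_{i'}(v)&\ge\Phi_{i'}(v')+\langle\nabla\Phi_{i'}(v'),v-v'\rangle+\tfrac12|v-v'|^2 .
\end{align*}
Combining the four inequalities,
\[
|v-v'|^2\le2L+|\nabla\Phi_i(v)-\nabla\Phi_{i'}(v')|\,|v-v'| .
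\]
Suppose that the two keys lie in a common cube of side $\sqrt L$. The two
gradients then differ by at most $C\sqrt L$, so $|v-v'|\le C\sqrt L$. Hence
$|\bar v-\bar v'|\le C\sqrt L$, and by the definition of the key also
$|\sigma-\sigma'|\le C\sqrt L$. Both $\bar v$ and $\sigma$ range over grids of
spacing at least $\sqrt L/5$, so at most $C$ labels have their key in any one
cube. By~\eqref{eq:der}, all keys lie in a box with sides $C\sqrt{\tau_j}$.
Covering this box by cubes proves the count.

\smallskip\noindent\emph{Step 4: a common linear space.}
Let $i$ be active with label $(\bar v,\sigma)$, and write
\[
f_i(v)=f_i(\bar v)\,e^{\langle\sigma,v-\bar v\rangle}\,e^{r(v)},\qquad
r(v)=\phi_i(v)-\phi_i(\bar v)-\langle\sigma,v-\bar v\rangle .
\]
By~\eqref{eq:der} and the choice of $\sigma$, we have $|r|\le C_3L$ on the
complex polydisc of radius $\sqrt L/2$ around $\bar v$. The cell lies in the
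polydisc of radius $\sqrt L/8$. By Cauchy's estimate, the Taylor monomial of
$e^r$ with multi-index $\kappa$ has modulus at most $e^{C_3L}4^{-|\kappa|}$ on
the cell. The monomials of total degree above $k$ therefore contribute at most
\[
e^{C_3L}\,2^{-k}\sum_\kappa2^{-|\kappa|}=e^{C_3L}\,2^{d-k}.
\]
For $k=\lceil C_4L\rceil$ with $C_4$ large, this is at most
$e^{-(C_3+1)L}\le e^{-L}e^{r(v)}$. Define $\psi_i$ on this cell by replacing
$e^r$ with its Taylor polynomial of degree $k$. Then
$|f_i-\psi_i|\le e^{-L}f_i$ on the cell.

Outside the cells in which $i$ is active, put $\psi_i=0$. Where $i$ is
relevant but not active, $f_i\le e^{-L}f$. So everywhere
\begin{equation}\label{eq:approx}
|f_i-\psi_i|\le e^{-L}f+f_i\,\mathbb I_{E_i}.
\end{equation}
All the $\psi_i$ lie in the span of the functions
$\mathbb I_{\rm cell}\,e^{\langle\sigma,v-\bar v\rangle}(v-\bar v)^\kappa$
with $|\kappa|\le k$, of which there are at most $CL^d$ per label. By Step~3,
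their total number $J$ satisfies
\[
J\le C\sum_{\text{regions}}\prod_j\sqrt{\tau_jL}
=C\Big(2\sum_\omega\sqrt{(T\omega+L)L}\Big)^d
\le C\big(\sqrt{TL}+L^2\big)^d .
\]
For the last step, the scales $\omega\ge L/T$ contribute a geometric series of
sum at most $C\sqrt{TL}$. Every scale exceeds $u_*/2$, so there are at most
$1+\log_2(2L/(Tu_*))\le CL$ other scales. Each of them contributes at most
$\sqrt2L$.

\smallskip\noindent\emph{Step 5: recombination.}
By Carath\'eodory's theorem there are $y_i\ge0$, at most $J+1$ of them
nonzero, with $\sum_iy_i=M$ and $\sum_iy_i\psi_i=\sum_i\psi_i$. Then
\[
\sum_iy_if_i-f=\sum_i(y_i-1)(f_i-\psi_i),\qquad\sum_i|y_i-1|\le2M .
\]
By~\eqref{eq:tail} and~\eqref{eq:approx}, each $i$ satisfies
$\E_\alpha[|f_i-\psi_i|\,g]\le Ce^{-L}\E_\alpha[fg]$. This proves the stated
inequality, and the $y_i$ do not depend on $g$.

As for computation, there are at most $C(\sqrt{TL}+L^2)^d$ cells. The
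difference $\phi_{i'}-\phi_i$ is a constant plus a sum of univariate functions
$p\log x_j+q\log(1-x_j)$. Each of these is zero or has at most one critical
point, at $p/(p+q)$, so its infimum over a cell is explicit. Activity is thus
decided by pairwise tests. The coordinates of $\psi_i$ are obtained by power
series arithmetic, and the Carath\'eodory reduction by repeated Gaussian
elimination.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
In the Coin problem, constants $c,C>0$ depend only on $d$.

\begin{proof}
Let $n=\lfloor T/(2d)\rfloor$. Toss and erase each coin $n$ times, and fill
the remaining steps with \emph{erase}. The exact belief is uniform over the
vectors of head counts $m\in\{0,\dots,n\}^d$, and under it $\theta$ is uniform
on $[0,1]^d$. The particle $m$ gives $\theta$ the law
$\prod_j\Be(m_j+1,n-m_j+1)$. Let $\hat\rho$ be the law of $\theta$ under
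$\hat b$.

A policy that tosses and reads the coins in turn recovers $\theta$ almost
surely from the limiting frequencies. Total variation on infinite sequences is
the supremum of total variation on their finite prefixes. So $\hat\rho$ is
within $\eps$ of the uniform law in total variation.

Each Beta factor has variance at most $1/(4n)$. By Chebyshev's inequality and
a union bound, each particle puts mass at least $3/4$ on a cube of side
$2\sqrt{d/n}$. Testing on the union of the $N$ cubes gives
$\eps\ge3/4-N(4d/n)^{d/2}$, which proves the first bound.

For the second bound let $r=\lfloor N^{1/d}\rfloor$. If $r>n/4$ we are done,
because $\log(1/\eps)\le T$. Otherwise we use the classical argument for
counting cubature nodes~\cite{stroud}. Since $(r+1)^d>N$, some nonzero
polynomial of degree at most $r$ in each variable vanishes at all $N$
particles. It does not vanish on the whole grid, because $r\le n$. Let $f$ be
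its square, scaled to have mean $1$ on the grid. For the uniform law on the
grid, $\|f\|_2^2\le\|f\|_\infty\le(n+1)^d$.

Lemma~\ref{lem:inverse} below gives a function $g(\theta)$ with mean $f(m)$
under each particle $m$, and
$\|g\|_\infty\le(n+1)^{3d/2}e^{8dr^2/n}$. Its mean is $0$ under $\hat\rho$ and
$1$ under the uniform law. Hence
\[
1\le2\eps\,(n+1)^{3d/2}e^{8dr^2/n}\le\sqrt\eps\,e^{8dr^2/n},
\]
where we used $2(n+1)^{3d/2}\le T^{2d}\le\eps^{-1/2}$. It follows that
$N\ge r^d\ge\big(n\log(1/\eps)/(16d)\big)^{d/2}$.
\end{proof}

The lemma rests on the spectrum of the beta-binomial chain, described by
Diaconis, Khare and Saloff-Coste~\cite{diaconis}. We include the short
derivation.

\begin{lem}\label{lem:inverse}
Let $r\le n/4$, and let $f$ be a polynomial on $\{0,\dots,n\}^d$ of degree at
most $2r$ in each variable. There is a polynomial $g$ on $[0,1]^d$ with
$\E[g(\theta)|m]=f(m)$ for all $m$ and
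$\|g\|_\infty\le(2r+1)^de^{8dr^2/n}\|f\|_2$.
\end{lem}
\begin{proof}
In one dimension, let $(Ug)(m)$ be the mean of $g$ under $\Be(m+1,n-m+1)$.
With respect to the two uniform laws, the adjoint is
$(U^*f)(\theta)=\E f(\Bin(n,\theta))$. Both operators preserve the degree
$j\le n$ of a polynomial. The first divides its leading coefficient by
$(n+2)\cdots(n+j+1)$, and the second multiplies it by $n\cdots(n-j+1)$. Since
$U^*U$ is self-adjoint, the orthonormal Legendre polynomials on $[0,1]$ are
its eigenfunctions. For $j\le n/2$ the eigenvalues are
\[
\prod_{i=0}^{j-1}\frac{n-i}{n+2+i}\ge\prod_{i=0}^{j-1}e^{-4(i+1)/n}\ge e^{-4j^2/n}.
\]
Taking tensor products, $f=U^{\otimes d}g$ for some $g$ of degree at most $2r$
in each variable, with $\|g\|_2\le e^{8dr^2/n}\|f\|_2$. The $j$-th orthonormal
Legendre polynomial is bounded by $\sqrt{2j+1}$, so Cauchy--Schwarz gives
$\|g\|_\infty\le(2r+1)^d\|g\|_2$.
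\end{proof}

\section{Proof of Theorem \ref{thm:reject}}\label{app:reject}

\subsection*{Upper Bound}
We track relative entropy through the filter, in the spirit of Boyen and
Koller~\cite{boyen}, but with the approximation as the first argument and
without any contraction. Let $G(\theta)$ be the maximum of $\Dir(\theta|\chi)$
over the counts reachable in at most $T$ steps. Its integral is an analogue of
Shtarkov's sum~\cite{shtarkov}, and Lemma~\ref{lem:env} below bounds it.

\begin{proof}
Let $F_t$ list all actions, observations and particle sets up to time $t$. Let
$P$ be its real law. Let $Q$ be its law when each observation is drawn from
$\Pr(\cdot|\hat b_t,a_t)$ instead of $\Pr(\cdot|b_t,a_t)$, with the same agent
and filter. Under $Q$ the filter never stalls. Define two laws of
$(F_t,s,\theta)$ and their divergence by
\[
P_t=P(F_t)\rho_{b_t}(s,\theta),\qquad
Q_t=Q(F_t)\rho_{\hat b_t}(s,\theta),\qquad I_t=\KL(Q_t\|P_t).
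\]

Apply the same Markov kernel to both laws: draw the action from the agent's
rule, draw $(s',z)$ from $D_\theta$, and forget $s$. Write $F^-=(F_t,a,z)$ and
$\nu=\rho_{\hat b_t^{az}}$. By~\eqref{eq:update} the results are
$P(F^-)\rho_{b_{t+1}}$ and $Q(F^-)\nu$. By data processing, their divergence
is at most $I_t$.

Given $F^-$, the new particles have the same law under $P$ and $Q$, and
$\hat\rho=\rho_{\hat b_{t+1}}$ has mean $\nu$. Splitting
$\log(\hat\rho/\rho_{b_{t+1}})=\log(\hat\rho/\nu)+\log(\nu/\rho_{b_{t+1}})$
therefore gives
\[
I_{t+1}\le I_t+\E_Q\KL(\hat\rho\|\nu).
\]
At each $(s,\theta)$, the value $\hat\rho$ is an average of $N$ independent
variables in $[0,G(\theta)]$ with mean $\nu$. Its variance is at most
$\nu G/N$. Relative entropy is at most $\chi^2$-divergence, so
\[
\E_Q\big[\KL(\hat\rho\|\nu)\,\big|\,F^-\big]
\le\sum_s\int_{\nu>0}\frac{\Var\hat\rho}{\nu}\,d\theta
\le\frac{|S|}N\int G\,d\theta .
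\]
The same bound holds for $I_0$. By Lemma~\ref{lem:env},
$I_T\le|S|(T+1)(8T)^{d/2}/N$. The triangle inequality and Pinsker's inequality
now give
\[
\E_P\TV(\rho_{\hat b_T},\rho_{b_T})
\le\TV\big(P(F_T),Q(F_T)\big)+\TV(Q_T,P_T)\le\sqrt{2I_T}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:env}
For every prior $\alpha$ and every $T\ge1$, $\int G\,d\theta\le(8T)^{d/2}$.
\end{lem}
\begin{proof}
The integral of a maximum of densities is invariant under a change of
coordinates. Write $\beta_{p,q}$ for the Beta density. By stick-breaking, it
suffices to show that
$\int\max_{i+j\le T}\beta_{p+i,q+j}\le\sqrt{8T}$ for all $p,q>0$.

With $\mu=p/(p+q)$ we have $\beta_{p+1,q}=\beta_{p,q}\,x/\mu$ and
$\beta_{p,q+1}=\beta_{p,q}\,(1-x)/(1-\mu)$. So $\beta_{p,q}$ is a convex
combination of these two densities, and we may restrict the maximum to
$i+j=T$. The same formulas and Cauchy--Schwarz give
\[
\TV(\beta_{p+1,q},\beta_{p,q+1})=\frac{\E|x-\mu|}{2\mu(1-\mu)}
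\le\frac1{2\sqrt{\mu(1-\mu)(p+q+1)}}\le\frac{p^{-1/2}+q^{-1/2}}2 .
\]
The integral of the maximum of a sequence of densities is at most one plus the
sum of the distances between consecutive members. This is at most
$T+1\le\sqrt{8T}$ for $T\le2$. For $T\ge3$, bound the first and last distances
by one and the others as above. The total is at most
$3+\sum_{i=1}^{T-2}i^{-1/2}\le2+2\sqrt{T-2}\le\sqrt{8T}$.
\end{proof}

\subsection*{Lower Bound}
While all observations are null, the filter is a neutral Wright--Fisher
population. We trace its lineages backwards, as in Kingman~\cite{kingman}.

\begin{proof}
If $N<576^{d/2+1}$ and $T_0$ is large, the first bound of
Theorem~\ref{thm:lower} gives $\Delta>1/2$ for every set of particles.
Otherwise let $n$ be the largest integer with $(2d+1)n\le T$ and
$n^{d/2+1}\le N$. For large $T_0$ we have $n\ge576$, and
\[
c\min\{1,T^{d/2+1}/N\}\le\lambda\le1,\qquad\text{where }\lambda=n^{d/2+1}/N .
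\]
Toss and erase each coin $n$ times, and then play \emph{erase} until time $T$.
In the second phase $b_t$ is constant and $\hat b_t$ is a martingale. Since
$\Delta$ is convex in its first argument, it suffices to prove
$\E\,\Delta(\hat b_\tau,b_\tau)\ge c\sqrt\lambda$ at time $\tau=(2d+1)n$.

\smallskip\noindent\emph{The test.}
Consider the rollout that tosses and reads each coin $n$ more times. Under
$b_\tau$ its vector of head counts $m'$ is uniform on $\{0,\dots,n\}^d$. Under
a particle with head counts $m$ it has probability $\prod_jW(m_j,m_j')$, where
\[
W(m_j,m_j')=(n+1)\int_0^1\Bin(m_j|n,\theta)\Bin(m_j'|n,\theta)\,d\theta .
\]
Fix $m'$, let $\ell_i$ be $(n+1)^d$ times this probability for particle $i$,
and put $Y_{m'}=\frac1N\sum_i(\ell_i-1)$. Then $2\Delta(\hat b_\tau,b_\tau)$
is at least the average of $|Y_{m'}|$ over $m'$. A fraction at least $4^{-d}$
of all $m'$ lies in $[n/4,3n/4]^d$. So it suffices to show that $Y=Y_{m'}$
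satisfies $\E|Y|\ge c\sqrt\lambda$ for these $m'$.

\smallskip\noindent\emph{One particle.}
No draw is rejected, so parents are chosen uniformly and independently of
everything else. Condition on this genealogy. The head counts of each particle
are still uniform, so $\E\ell_i=1$. Stirling's formula gives
$\max_\theta\Bin(m_j'|n,\theta)\le n^{-1/2}$. Hence
$|\ell_i-1|\le\Lambda:=(2\sqrt n)^d$.

By symmetry, $W(\cdot,m_j')$ is a beta-binomial law, with variance at most
$n/2$. By Chebyshev's inequality it puts mass at least $1/2$ on at most
$3\sqrt n$ integers. Cauchy--Schwarz gives
$\sum_{m_j}W(m_j,m_j')^2\ge1/(12\sqrt n)$. As $n\ge576$,
\[
\Var\ell_i\ge(\sqrt n/12)^d-1\ge c\,n^{d/2}.
\]

\smallskip\noindent\emph{Second moment.}
Given the genealogy, families with different ancestors at time $0$ are
independent. Two particles of one family are conditionally independent and
identically distributed given the state of their last common ancestor. So all
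covariances of the $\ell_i$ are nonnegative. Particles with the same ancestor
at time $\tau-n$ have identical counts. For two independent uniform indices
this has probability at least $1-(1-1/N)^n\ge n/(2N)$, since $n\le N$.
Therefore $\E Y^2\ge c\lambda$.

\smallskip\noindent\emph{Fourth moment.}
Pick four independent uniform indices and expose their lineages one at a time
in each generation. Including the choice of indices, there are at most
$3(\tau+1)$ opportunities to merge with an already exposed lineage. Each has
conditional probability at most $3/N$. So at least $j$ mergers occur with
probability at most $(9(\tau+1)/N)^j$.

Given the genealogy, the expected product of the four variables $\ell_i-1$
vanishes if one index is alone in its family. Since $\E|\ell_i-1|\le2$, it is
at most $(2\Lambda)^2$ for two pairs, which requires two mergers. It is at
most $2\Lambda^3$ for a single family, which requires three. Thus
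$\E Y^4\le C(\lambda^2+\lambda^3)\le C\lambda^2$. H\"older's inequality now
gives
\[
\E|Y|\ge\frac{(\E Y^2)^{3/2}}{(\E Y^4)^{1/2}}\ge c\sqrt\lambda .\qedhere
\]
\end{proof}

\end{document}
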